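# Sub-Nyquist Graph Signal Sampling for Inductive One-bit Matrix Completion: a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive one-bit matrix completion asks for the zero-one preference vector of a new user, given a random subset of its ones. When this vector is bandlimited on an item-item graph with $k$ frequencies, sampling theory prescribes about $k$ samples. We show that the one-bit constraint can reduce this number to about $\sqrt k$. To every graph on $n$ items and every band we attach a number $\nu$, which lies between $\sqrt k/n$ and the Nyquist rate. Observing each one with probability $O(\nu\log^3 n)$ suffices for exact recovery, and recovery is stable for approximately bandlimited signals. The number $\nu$ is near its minimum when $n\ge k^2$ and the spectral embeddings of the items are nearly orthogonal and of comparable length. The rate is optimal up to the logarithmic factor throughout the range of $n\nu$ from $\sqrt k$ to $k$, on graphs where every linear filter needs the full Nyquist rate. We also give a closed-form nonlinear filter that attains $k^{1/2+\epsilon}$ samples when the embeddings are nearly orthogonal and $n$ is a sufficiently large power of $k$.

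## 1 Introduction

A recommender system records what its users like and rarely what they dislike. Its data form an item-user matrix $R\in\{0,1\}^{n\times m}$. Inductive one-bit matrix completion concerns a user who arrives after training, with a hidden column $y\in\{0,1\}^n$. Each one of $y$ is flipped to zero independently with probability $\rho$, and the system sees the result $s$. We call $p=1-\rho$ the *sampling rate*. The basic question is how small $p$ can be.

Chen et al. (2023) cast this problem as graph signal sampling. They build an item-item graph from $R$, assume that $y$ lies in the span of the first $k$ Laplacian eigenvectors, and estimate $y$ by a linear spectral filter called GS-IMC. They leave the sample complexity open.

The natural guess is the Nyquist rate, which is $k/n$ when all items have equal leverage. A real-valued signal with $k$ frequencies needs $k$ samples, and $O(k\log k)$ suitably drawn samples suffice (Puy et al., 2018). The same count has been used as the label complexity of zero-one class indicators (Anis et al., 2019). It is supported by the sharp bound $2^k$ on the number of zero-one vectors in a $k$-dimensional space (Odlyzko, 1988). Smaller sample sizes are known on special graphs such as the hypercube, through arguments that use their product structure (see **Appendix A** for related work).

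We show that the guess fails by a polynomial factor under a simple geometric condition. Embed each item by its $k$ eigenvector coordinates. If distinct items point in nearly orthogonal directions, then the band contains very few one-bit signals. The difficulty is that the graph is otherwise arbitrary, so there is no randomness or symmetry to use. Moreover, linear filters cannot exploit this scarcity. The contributions are:

- **Sub-Nyquist Sampling Theorem.** On every graph, one-bit bandlimited signals are exactly recoverable from positive samples at rate $O(\nu\log^3 n)$, where $\nu$ is given in Definition 3. This can mean $\tilde O(\sqrt k)$ samples.
- **Robustness.** The same rate suffices for approximately bandlimited signals. The error grows linearly with the distance from the band.
- **Closed-form Solution.** Filtering, taking an entrywise majority polynomial and filtering again beats the Nyquist rate by a polynomial factor, at the cost of a few applications of GS-IMC.
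- **Matching Lower Bounds.** For every order of magnitude of $n\nu$ between $\sqrt k$ and $k$, there are graphs on which all methods need rate $\Omega(\nu)$ and all linear filters need rate $\Omega(k/n)$.

## 2 Preliminaries

Let $\mathcal G$ be a weighted undirected graph on $n\ge3$ vertices, with a symmetric Laplacian $L$. The main example is the hypergraph Laplacian
$$L=I-D_v^{-1/2}RD_e^{-1}R^\top D_v^{-1/2},\tag{1}$$
where $D_v$ and $D_e$ hold the row and column sums of $R$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathrm{dist}$ for Hamming distance. Logarithms are natural, and $\tilde O$ hides powers of $\log n$. The letter $C$ denotes absolute constants that may change from line to line.

**Definition 1 (Band).** The Paley-Wiener space $\mathrm{PW}_\omega$ is spanned by the eigenvectors of $L$ with eigenvalue at most $\omega$. Let $k\ge1$ be its dimension and $P$ the orthogonal projection onto it. The *embedding* of item $v$ is $\varphi_v=Pe_v$. The *Nyquist rate* and the *coherence* are
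$$\ell=\max_v P_{vv}\ge k/n,\qquad \mu=\max_{u\ne v}|P_{uv}|.$$

**Definition 2 (One-bit Bandlimited Signals).** For $\eta\ge0$, let $\mathcal Y_\eta$ be the set of $y\in\{0,1\}^n$ for which some $x\in\mathrm{PW}_\omega$ satisfies
$$\|y-x\|^2+\|y-x\|_4^4\le\eta .$$
In particular, $\mathcal Y_0=\{0,1\}^n\cap\mathrm{PW}_\omega$.

**Definition 3 (One-bit Rate).** Let
$$\nu^2=\max_Q\ \frac1{\operatorname{rank}Q}\sum_{u,v}Q_{uv}^2P_{uv}^2 ,$$
where $Q$ ranges over the orthogonal projections onto nonzero subspaces of $\mathrm{PW}_\omega$.

Since $\sum_{u,v}Q_{uv}^2=\operatorname{rank}Q$, the number $\nu$ is a weighted root mean square of the entries of $P$. Lemma 8 gives the easily computed bounds
$$\sqrt k/n\ \le\ \nu\ \le\ \min\{\ell,\ \mu+\ell^{3/2}\}.\tag{2}$$

## 3 Sub-Nyquist Sampling for 1-bit Matrix Completion

This section gives an estimator and bounds its sampling rate on an arbitrary graph. Computation is addressed in Section 4.

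### 3.1 Graph Signal Sampling Framework

Let $C_0$ be the constant in Theorem 5 below, and put $\delta=C_0(\eta+16\log n/p)$. Fix a maximal subset $\mathcal N\subseteq\mathcal Y_\eta$ with pairwise Hamming distances at least $\delta$. The estimator is
$$\hat y\in\arg\max_{y'\in\mathcal N}\ \big\langle s-\tfrac p2\mathbf 1,\ y'\big\rangle .\tag{3}$$
The expected objective is a constant minus $\frac p2\mathrm{dist}(y,y')$. The shift by $p/2$ therefore removes the bias caused by seeing only ones.

### 3.2 Error Analysis

**Theorem 4 (Sample Complexity).** *There is an absolute constant $C$ such that the following holds for every graph, every band and every $\eta\ge 0$. If*
$$p\ \ge\ C\nu\log^3n,$$
*then for every $y\in\mathcal Y_\eta$, with probability at least $1-n^{-10}$,*
$$\mathrm{dist}(\hat y,y)\le C\Big(\eta+\frac{\log n}{p}\Big).$$
*If $\eta=0$, then $\hat y=y$ on this event.*

**Remark.** Suppose the cosine between any two distinct embeddings is at most $\alpha$ in absolute value. Then $\mu\le\alpha\ell$, and (2) gives
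$$\nu\le(\alpha+\sqrt\ell\,)\,\ell .$$
Up to logarithms, the Nyquist rate is thus improved by the factor $\alpha+\sqrt\ell$. If $\ell=O(k/n)$, $\alpha=\tilde O(k^{-1/2})$ and $n\ge k^2$, then **$\tilde O(\sqrt k)$ observed ones determine $y$ exactly**. Here $k^{-1/2}$ is the typical cosine between random directions in $\mathbb R^k$. Some near-duplicate items can also be tolerated (Appendix C.1).

Theorem 4 follows from a bound on the number of one-bit signals in a band.

**Theorem 5 (Counting One-bit Signals).** *There is an absolute constant $C_0$ with the following property. Let $\tau\ge C_0\nu\log^3n$, and let $\mathcal N\subseteq\mathcal Y_\eta$ have pairwise Hamming distances at least $C_0(\eta+\log n/\tau)$. Then for every $y_0\in\mathcal N$,*
$$\sum_{y\in\mathcal N}e^{-\tau\,\mathrm{dist}(y,y_0)}\le2 .$$
*In particular, at most $2\exp(C_0\nu w\log^3n)$ signals in $\mathcal Y_0$ have $w$ or fewer ones.*

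**Remark.** The theorem applies to any subspace of $\mathbb R^n$. In the setting of the previous remark, it replaces the bound $2^k$ by $\exp(\tilde O(\sqrt k))$.

The proof, in **Appendix D**, places a Gibbs distribution on the signals and perturbs it by a weak Gaussian field. We show that the third and fourth cumulants of the signal values then nearly cancel when summed over the vertices, as they would for Gaussian values. But the variance of a zero-one variable is a combination of these two cumulants. The distribution must therefore collapse onto one signal.

## 4 Closed-form Solution

The estimator (3) uses exhaustive search. We now give an explicit filter for $y\in\mathcal Y_0$.

### 4.1 Problem Formulation

The linear estimate $Ps/p$ is unbiased, but below the Nyquist rate its noise exceeds the signal. This noise lies inside the band, so projecting again does not help. In contrast, an entrywise product of independent noise vectors lies mostly outside the band when the embeddings are nearly orthogonal. We therefore want a polynomial that fixes the values $0$ and $1$ and leaves only products of noise terms. Majority has this property.

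### 4.2 Majority Filtering Algorithm

Fix $j\ge2$, put $r=2j-1$, and define $p'$ by $1-(1-p')^r=p$. Split $s$ into $s^1,\dots,s^r$ as follows. Where $s_v=1$, draw $(s^1_v,\dots,s^r_v)$ as independent Bernoulli$(p')$ bits, conditioned on not all being zero. Elsewhere set all the bits to zero.

Let $\mathrm{Maj}$ be the multilinear polynomial that agrees with majority on $\{0,1\}^r$. Applying it entrywise, define
$$\hat y_j=P\ \mathrm{Maj}\big(Ps^1/p',\dots,Ps^r/p'\big).\tag{4}$$
For $j=2$ the polynomial is $z_1z_2+z_1z_3+z_2z_3-2z_1z_2z_3$. Given the eigenvectors, (4) takes $O(jnk+j^2n)$ operations.

**Theorem 6 (Error Analysis, Closed Form).** *For every graph, every band and every $y\in\mathcal Y_0$,*
$$\mathbb E\|\hat y_j-y\|^2\le\max_{j\le i\le2j-1}\Big(\frac{32j}{p}\Big)^{i}\sum_{u,v}|P_{uv}|^{i+1}.$$
*Consequently, for $0<\epsilon\le1$, the error is at most $\epsilon n$ in each of the following cases.*

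1. *$j=2$ and $p\ge64\max\{\nu,\sqrt{\nu k/(\epsilon n)}\}$.*
2. *$\ell\le c\,k/n$ with $c\ge1$, $\mu\le M/n$ with $\sqrt k\le M\le k$, $n\ge k^{j+1}$, and*
$$pn\ge64\,c\,j\,M\big(k/(\epsilon M)\big)^{1/j}.$$

**Remark.** Fix the accuracy $\epsilon$. When $n\nu=\tilde O(\sqrt k)$, the cubic filter needs $\tilde O(k^{3/4})$ samples. When $M=\tilde O(\sqrt k)$ and $c,j$ are constant, the second case needs $\tilde O(k^{1/2+1/(2j)})$.

## 5 Lower Bounds

### 5.1 Setup

Consider items with $a$ attributes, each taking $q$ values. Each user cares about one unknown attribute and likes some of its values.

To make this concrete, let $q$ be a prime power, $2\le a\le q$ and $d\ge4$. The items are the $n=q^d$ polynomials $f$ of degree less than $d$ over $\mathbb F_q$. Fix distinct points $z_1,\dots,z_a\in\mathbb F_q$. The columns of $R$ are the indicators of the sets $\{f:f(z_i)=b\}$, for $1\le i\le a$ and $b\in\mathbb F_q$. We use the Laplacian (1) with $\omega=1-1/a$.

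### 5.2 Sample Complexity Comparison

**Proposition 7.** *In this model $k=1+a(q-1)$, $\ell=k/n$, $\mu\le(d-1)q/n$ and $\nu\le dq/n$. Moreover:*

1. *If $p\le q/(2n)$, every estimator has expected Hamming error at least $n/4$ for some $y\in\mathcal Y_0$.*
2. *If $p\le k/n$, every affine estimator $Hs+b$ has expected squared error at least $n/16$ for some $y\in\mathcal Y_0$.*

Take $d=4$. The first part shows that rate $\nu/8$ is insufficient, so Theorem 4 is optimal up to $\log^3n$. As $a$ ranges from $q$ down to $2$, the necessary sample size ranges from order $\sqrt k$ to order $k$.

The second part covers GS-IMC with any regularization function, and every other linear item-item model. For $a=q$ and $d=4$, such models need $\Omega(k)$ samples. The cubic filter needs $O(k^{3/4})$, and the estimator (3) needs $\tilde O(\sqrt k)$.

## 6 Conclusion

The dimension of a band can overstate the sample complexity of its one-bit signals quadratically. The rate $\nu$ suffices on every graph up to a logarithmic factor, and no smaller order of $\nu$ suffices in general. Linear filters miss this gain, while a single entrywise nonlinearity already captures a polynomial part of it.

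---

**Appendix A** discusses related work, **Appendix B** states the limitations, and **Appendices C–F** contain the proofs.

## A Related Work

**One-bit matrix completion.** Davenport et al. (2014) study binary observations of a low-rank matrix, and Hsieh et al. (2015) study positive-only observations. The objective in (3) is the usual reweighted loss for positive-unlabeled data. Our model is that of Chen et al. (2023), the closest earlier work.

**Graph signal sampling.** Pesenson (2008), Puy et al. (2018) and Anis et al. (2019) use sampling sets that determine the whole Paley-Wiener space. Such sets have at least $k$ vertices. Maly and Veselovska (2026) study a different one-bit problem, in which a real-valued bandlimited signal is encoded by bits.

**Binary structure.** Binary constraints halve the number of random linear measurements needed by linear programming (Mangasarian and Recht, 2011). On the hypercube, low-degree Boolean functions depend on few variables (Nisan and Szegedy, 1994), and bounded low-degree functions can be learned from logarithmically many samples (Eskenazis and Ivanisvili, 2022). These results are stronger than ours on that graph. Hopkins et al. (2016) use fourth moments to find a planted vector in a random subspace. We know of no earlier polynomial saving for arbitrary subspaces that depends only on leverage and coherence.

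**Proof techniques.** Several ingredients come from elsewhere.

- The Gaussian behavior of typical projections is classical (Diaconis and Freedman, 1984).
- Random Gaussian tilts are central to Eldan (2020).
- Gaussian sums, and the subgaussian bound at their maximum, come from lattice theory (Banaszczyk, 1993; Regev and Stephens-Davidowitz, 2024).
- Iterating the matrix Khintchine inequality goes back to Haagerup and Pisier (1993).
- Passing from a counting bound to a sampling theorem follows Karger (1999).
- Majority is the standard polynomial for error reduction.

## B Limitation and Future Work

**Limitation on computation.** The estimator (3) takes exponential time. The closed form approaches its rate only when $n$ is a large power of $k$, and we analyze it only for $\eta=0$. Whether rate $\tilde O(\nu)$ is attainable in polynomial time remains open.

**Limitation on optimality.** The lower bound is a worst case over graphs, and a particular graph may need a rate far below $\nu$. We do not know whether recovery at rate $\tilde O(\mu)$ is possible when $\ell\le1/2$ and $\ell^{3/2}\gg\mu$.

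**Future work on data.** We assume that the graph and the flip rate are known. We report no experiments and have not measured $\nu$ on real catalogs.

## C Proof of Theorem 4

*Proof.* By maximality of $\mathcal N$, some $y_0\in\mathcal N$ has $\mathrm{dist}(y,y_0)<\delta$. For $y'\in\mathcal N$, put
$$Z=\big\langle s-\tfrac p2\mathbf 1,\ y'-y_0\big\rangle .$$
Then $\mathbb Ee^Z$ is a product over the vertices where $y'$ and $y_0$ differ. Such a vertex $v$ contributes:

- the factor $e^{-p/2}$, if $y(v)=y_0(v)=0$;
- the factor $e^{p/2}(1-p+p/e)\le e^{-p/8}$, if $y(v)=y_0(v)=1$;
- at most $\max\{e^{p/2},e^{(e-3/2)p}\}\le e^{2p-p/8}$, if $y(v)\ne y_0(v)$.

Hence
$$\Pr(Z\ge0)\le\exp\big(2p\delta-\tfrac p8\mathrm{dist}(y',y_0)\big).$$

For large $C$, Theorem 5 applies to $\mathcal N$ with $\tau=p/16$. A union bound gives, for any $w>0$,
$$\Pr\big(\mathrm{dist}(\hat y,y_0)\ge w\big)\le2\exp(2p\delta-pw/16).$$
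For $w=32\delta+16(1+10\log n)/p$, this is at most $n^{-10}$. Outside this event,
$$\mathrm{dist}(\hat y,y)\le\delta+w\le C(\eta+\log n/p).$$

If $\eta=0$, this bound is at most $1/(\nu\log^2n)<1/\nu$. Lemma 8 then gives $\hat y=y$. ∎

**Lemma 8.** *The bounds (2) hold, and distinct members of $\mathcal Y_0$ have Hamming distance at least $1/\nu$.*

*Proof.* Taking $Q=P$ and using Cauchy-Schwarz gives $k\nu^2\ge\sum P_{uv}^4\ge k^2/n^2$. Since $|P_{uv}|\le\ell$, we have $\nu\le\ell$.

For any $Q$, the off-diagonal terms of the sum in Definition 3 total at most $\mu^2\operatorname{rank}Q$. The diagonal terms total at most $\ell^3\operatorname{rank}Q$, because $Q_{vv}\le P_{vv}\le\ell$. Thus $\nu^2\le\mu^2+\ell^3$.

Finally, let $h$ be a difference of two members of $\mathcal Y_0$, with support $S$ of size $w\ge1$. Since $Ph=h$, the principal submatrix of $P$ on $S$ has eigenvalue $1$. Taking $Q=hh^\top/w$ gives $\nu^2\ge w^{-2}\sum_{u,v\in S}P_{uv}^2\ge w^{-2}$. ∎

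### C.1 Extra Discussion

Suppose each row of $P$ has at most $b$ entries of absolute value above $\mu'$, counting the diagonal. Since $Q_{uv}^2\le\ell Q_{uu}$, the same argument gives $\nu\le\mu'+\sqrt b\,\ell^{3/2}$. When $\mu'\ll\ell$, we therefore still have $\nu\ll\ell$ as long as each item has far fewer than $1/\ell$ near-duplicates.

## D Proof of Theorem 5

We write $\kappa_3$ and $\kappa_4$ for the third and fourth cumulants. The proof uses Lemmas 9 and 10, which are stated and proved after it.

*Proof.* For each $y\in\mathcal N$, fix $x_y\in\mathrm{PW}_\omega$ as in Definition 2. For $t>0$, define
$$F(t)=\max_{m\in\mathrm{PW}_\omega}\log\sum_{y\in\mathcal N}e^{-t\|x_y-m\|^2}.$$
The maximum is attained, $F$ is nonincreasing, and $0\le F\le n$. We show that the decrements of $F$ shrink geometrically.

Let $\gamma\in(0,1/2]$ be an absolute constant, to be fixed in Step 4. The constants $C$ and $C_1$ below do not depend on it. Suppose that
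$$\sigma\ge\gamma^{-2}\nu\log^2n,\qquad t\ge\gamma^{-2}\sigma,\tag{5}$$
and put $\Delta=F(t-\sigma)-F(t)$ and $D=(\Delta+1)/\sigma$.

**Step 1: the Gibbs distribution.** Let $m$ attain $F(t)$, and let $\pi(y)=e^{-t\|x_y-m\|^2-F(t)}$. Write $x=x_y$ and $h=x-m$. The first-order condition for $m$ gives $\mathbb E_\pi h=0$. By the definition of $F$,
$$\log\mathbb E_\pi e^{\pm\sigma\|h\|^2}\le F(t\mp\sigma)-F(t).\tag{6}$$

For $\theta\in\mathrm{PW}_\omega$, let $f(\theta)=\log\mathbb E_\pi e^{\langle\theta,h\rangle}$. Then
$$0\le f(\theta)\le\|\theta\|^2/(4t).\tag{7}$$
The lower bound is Jensen's inequality. The upper bound holds because the center $m+\theta/(2t)$ does no better than $m$ in the definition of $F(t)$.

**Step 2: a random tilt.** Let $\pi_\theta\propto e^{\langle\theta,h\rangle}\pi$, with expectation $\mathbb E_\theta$. The covariance of $x$ under $\pi_\theta$ is $\Gamma(\theta)=\nabla^2f(\theta)$. Since $f$ is convex and nonnegative,
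$$K(\theta):=\mathrm{KL}(\pi_\theta\|\pi)=\langle\theta,\nabla f(\theta)\rangle-f(\theta)\le\langle\theta,\nabla f(\theta)\rangle\le f(2\theta).\tag{8}$$

Apply the entropy inequality $\mathbb E_\theta G\le K+\log\mathbb E_\pi e^G$ to $G=2t\langle\mathbb E_\theta h,h\rangle$ and to $G=\pm\sigma\|h\|^2$. With (7) and (6), this gives
$$\|\mathbb E_\theta h\|^2\le\frac Kt,\qquad \operatorname{tr}\Gamma\le\frac{K+\Delta}\sigma,\qquad F(t)-F(t+\sigma)\le K+\sigma\,\mathbb E_\theta\|h\|^2.\tag{9}$$

Now take $\theta=\frac{\sqrt\sigma}2(g+g')$, where $g,g'$ are independent standard Gaussian vectors in $\mathrm{PW}_\omega$. Let $\mathbb E$ denote expectation over $g,g'$, and put $W=\mathbb E\operatorname{tr}\Gamma(\theta)$.

By (8) and (6),
$$\mathbb Ee^K\le\mathbb Ee^{f(2\theta)}=\mathbb E_\pi e^{\sigma\|h\|^2}\le e^\Delta .$$
Thus $\Pr(K>\Delta+u)\le e^{-u}$ for $u\ge0$, and so $(\mathbb EK^2)^{1/2}\le\Delta+\sqrt2$. By (9),
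$$W\le\big(\mathbb E(\operatorname{tr}\Gamma)^2\big)^{1/2}\le2D.\tag{10}$$

Gaussian integration by parts gives $\mathbb EK\le\mathbb E\langle\theta,\nabla f(\theta)\rangle=\sigma W/2$. Also $\mathbb E_\theta\|h\|^2=\operatorname{tr}\Gamma+\|\mathbb E_\theta h\|^2$. Averaging (9) therefore yields
$$\mathbb E\|\mathbb E_\theta h\|^2\le\frac{\sigma W}{2t}\le\gamma^2D,\qquad F(t)-F(t+\sigma)\le2\sigma W.\tag{11}$$

**Step 3: the cumulant sums are small.** Put $c_v=1-2\,\mathbb E_\pi y_v$, which does not depend on $g,g'$. Let $A$ and $B$ be the maps that Lemma 9 provides for this $c$.

For $r=3,4$, the derivative $\nabla^rf(\theta)$ is a symmetric tensor. Its value on $\varphi_v^{\otimes r}$ is the cumulant $\kappa_r^\theta(x_v)$ of $x_v$ under $\pi_\theta$. The pairing of a tensor with a symmetric tensor depends only on the polynomial that the first tensor defines. All these derivatives are bounded, since $\mathcal N$ is finite. Gaussian integration by parts therefore gives
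$$\mathbb E\langle A(g),\Gamma(\theta)\rangle=\frac{\sqrt\sigma}2\,\mathbb E\sum_vc_v\kappa_3^\theta(x_v),\qquad \mathbb E\langle B(g,g'),\Gamma(\theta)\rangle=\frac\sigma4\,\mathbb E\sum_v\kappa_4^\theta(x_v).$$

Since $\Gamma\succeq0$, we have $|\langle N,\Gamma\rangle|\le\|N\|\operatorname{tr}\Gamma$ for every matrix $N$. By Cauchy-Schwarz, Lemma 9, (10) and (5),
$$\Big|\mathbb E\sum_vc_v\kappa_3^\theta(x_v)\Big|+\Big|\mathbb E\sum_v\kappa_4^\theta(x_v)\Big|\le C\Big(\sqrt{\frac{\nu\log^2n}\sigma}+\frac{\nu\log^{3/2}n}\sigma\Big)D\le C\gamma D.\tag{12}$$

**Step 4: using the one-bit constraint.** Apply Lemma 10 to $(y_v,x_v)$ under $\pi_\theta$, with $q_0=\mathbb E_\pi y_v$. The resulting quantities $\varepsilon$ sum over $v$ to at most $\eta$. Moreover,
$$\|\mathbb E_\theta y-\mathbb E_\pi y\|^2\le(\|\mathbb E_\theta h\|+2\sqrt\eta)^2\le2\|\mathbb E_\theta h\|^2+8\eta .$$
Sum the lemma over $v$ and average over $\theta$. By (11) and (12), we obtain $W\le C\gamma D+C\eta$. The second part of (11) then gives an absolute constant $C_1\ge1$ such that
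$$F(t)-F(t+\sigma)\le C_1\gamma(\Delta+1)+C_1\sigma\eta .\tag{13}$$
Fix $\gamma=1/(2C_1)$.

**Step 5: iteration.** Let $t_i=(\gamma^{-2}+i)\sigma$ and $\Delta_i=F(t_i-\sigma)-F(t_i)$. Then $\Delta_0\le n$, and (13) reads
$$\Delta_{i+1}\le\tfrac12\Delta_i+\tfrac12+C_1\sigma\eta .$$
For $I=\lceil\log_2n\rceil$, it follows that $\Delta_I\le2+2C_1\sigma\eta$. Also $t_I\le C_2\sigma\log n$ for an absolute constant $C_2$. Choose $\sigma=\tau/(4C_2\log n)$. This satisfies (5) when $C_0$ is large, and it gives $4t_I\le\tau$.

Consider the Gibbs distribution $\pi$ at $t_I$. By (6) and Jensen's inequality,
$$\mathbb E_\pi\|h\|^2\le\Delta_I/\sigma\le2/\sigma+2C_1\eta .$$
If $C_0\ge16$, distinct $y,y'\in\mathcal N$ have $\mathrm{dist}(y,y')\ge16\eta$. The triangle inequality then gives
$$\tfrac14\mathrm{dist}(y,y')\le\|x_y-x_{y'}\|^2\le4\,\mathrm{dist}(y,y').\tag{14}$$
For large $C_0$, the left side is at least $4\,\mathbb E_\pi\|h\|^2$.

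Two independent draws from $\pi$ have expected squared distance $2\,\mathbb E_\pi\|h\|^2$. They therefore coincide with probability at least $1/2$, so some $y$ has $\pi(y)\ge1/2$. Since $\pi(y)\le e^{-F(t_I)}$, we get $e^{F(t_I)}\le2$. Using the center $x_{y_0}$ and (14),
$$\sum_{y\in\mathcal N}e^{-\tau\,\mathrm{dist}(y,y_0)}\le\sum_{y\in\mathcal N}e^{-t_I\|x_y-x_{y_0}\|^2}\le2 .$$

For the last assertion of the theorem, take $\mathcal N=\mathcal Y_0$, $y_0=0$ and $\tau=C_0\nu\log^3n$. Lemma 8 supplies the required separation. ∎

**Lemma 9 (Matrix Representation).** *For every $c\in[-1,1]^n$ there are a linear map $A$ and a bilinear map $B$ on $\mathrm{PW}_\omega$, whose values are operators on $\mathrm{PW}_\omega$, such that*
$$\langle h,A(h)h\rangle=\sum_vc_vh_v^3,\qquad\langle h,B(h,h)h\rangle=\sum_vh_v^4\qquad\text{for all }h\in\mathrm{PW}_\omega .$$
*For independent standard Gaussian vectors $g,g'$ in $\mathrm{PW}_\omega$, they satisfy*
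$$\mathbb E\|A(g)\|^2\le C\nu\log^2n,\qquad\mathbb E\|B(g,g')\|^2\le C\nu^2\log^3n .$$

*Proof.* For a tensor $T$ and a set $S$ of its modes, let $\|T\|_{[S]}$ be the operator norm of its *flattening*: the matrix whose rows are indexed by the modes in $S$ and whose columns are indexed by the others.

For $r\in\{3,4\}$, let $T=\sum_vc_v\varphi_v^{\otimes r}$, where $c$ is replaced by $\mathbf 1$ if $r=4$. Apply a projection $Q\preceq P$ to two modes of $T$. The result has squared Frobenius norm
$$\sum_{u,v}c_uc_vQ_{uv}^2P_{uv}^{r-2}\le\nu^{r-2}\operatorname{rank}Q.\tag{15}$$
For $r=4$ this is Definition 3. For $r=3$ it follows from Definition 3 by Cauchy-Schwarz.

*Controlling single modes.* Set $Q_0=P$. Given $Q_i\ne0$, apply it to the first and last modes of $T$, and flatten with the first mode as rows. Let $Q_{i+1}\preceq Q_i$ project onto the left singular vectors whose squared singular values exceed $2\nu^{r-2}$. By (15), the rank at least halves. Thus $Q_J=0$ for some $J\le1+\log_2k$. With $E_i=Q_i-Q_{i+1}$,
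$$\|(E_i\otimes P^{\otimes(r-2)}\otimes Q_i)T\|_{[1]}^2\le2\nu^{r-2}.\tag{16}$$

Choose an orthonormal basis of $\mathrm{PW}_\omega$ adapted to the $E_i$, and give level $i$ to the basis vectors in the range of $E_i$. Define $\tilde T$ by reweighting the entries of $T$. If the last index has the largest level, and exactly $b$ of the $r$ indices have that level, the weight is $r/b$. Otherwise the weight is zero. The weights average to one over the permutations of any index tuple. Since $T$ is symmetric, $\tilde T$ and $T$ define the same polynomial.

Consider the rows of level $i$ in the first-mode flattening of $\tilde T$. There the weight depends only on the column and is at most $r$. It vanishes unless the last index lies in the range of $Q_i$. By (16), this block has squared norm at most $2r^2\nu^{r-2}$. Stack the $J$ blocks, and use the symmetry of $\tilde T$ in its first $r-1$ modes. This gives
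$$\|\tilde T\|_{[1]},\dots,\|\tilde T\|_{[r-1]}\le\beta:=r\sqrt{2J\nu^{r-2}}.\tag{17}$$

For $r=3$, let $A(g)$ be the contraction of the last mode of $\tilde T$ with $g$. The variance parameter in Lemma 11 is $\max\{\|\tilde T\|_{[1]}^2,\|\tilde T\|_{[2]}^2\}\le\beta^2$. This proves the claim for $A$.

*Controlling pairs of modes.* Let $r=4$. Let $S$ be any four-mode tensor with $\|S\|_{[1]},\|S\|_{[2]},\|S\|_{[3]}\le\beta$. Write its singular value decomposition across $\{1,2\}$ and $\{3,4\}$ as
$$S=\sum_i\lambda_iX_i\otimes Y_i,$$
where $(X_i)$ and $(Y_i)$ are Frobenius-orthonormal families of $k\times k$ matrices. Split $S=S'+S''$, where $S'$ contains the terms with $\lambda_i>\beta$. Then $\|S''\|_{[12]}\le\beta$.

The Gram matrices of the first three single-mode flattenings of $S$ are
$$\sum_i\lambda_i^2X_iX_i^\top,\qquad\sum_i\lambda_i^2X_i^\top X_i,\qquad\sum_i\lambda_i^2Y_iY_i^\top .$$
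Those of $S'$ and $S''$ are partial sums of these. Both tensors therefore inherit the three bounds $\beta$.

The $[13]$ flattening of $S'$ is the sum of Kronecker products $\sum_{\lambda_i>\beta}(I\otimes\lambda_iY_i)(X_i\otimes I)$. Writing it as a block row times a block column gives
$$\|S'\|_{[13]}\le\Big\|\sum_{\lambda_i>\beta}\lambda_i^2Y_iY_i^\top\Big\|^{1/2}\Big\|\sum_{\lambda_i>\beta}X_i^\top X_i\Big\|^{1/2}\le\beta ,$$
because $\sum_{\lambda_i>\beta}X_i^\top X_i\preceq\beta^{-2}\sum_i\lambda_i^2X_i^\top X_i\preceq I$. Replacing $X_i$ by $X_i^\top$ gives $\|S'\|_{[23]}\le\beta$.

Apply this splitting to $\tilde T$, obtaining $\tilde T=S_1+S''$. Apply it again to $S''$ with the roles of modes $2$ and $3$ exchanged, obtaining $S''=S_2+S_3$, where $S_2$ has the large singular values. All three pieces satisfy the bounds in (17). In addition,
$$\|S_1\|_{[13]},\|S_1\|_{[23]}\le\beta,\qquad\|S_2\|_{[12]},\|S_2\|_{[23]}\le\beta,\qquad\|S_3\|_{[13]}\le\beta,$$
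and $\|S_3\|_{[12]}\le\|S''\|_{[12]}+\|S_2\|_{[12]}\le2\beta$.

In $S_2$ exchange modes $2$ and $3$, and in $S_3$ exchange modes $1$ and $3$. Add the results to $S_1$. The sum $U$ still defines the polynomial $\sum_vh_v^4$, and
$$\|U\|_{[1]},\ \|U\|_{[2]},\ \|U\|_{[13]},\ \|U\|_{[23]}\le4\beta .$$

Let $U_{g'}$ be the contraction of mode $4$ of $U$ with $g'$. Let $B(g,g')$ be the contraction of mode $3$ of $U_{g'}$ with $g$. Conditionally on $g'$, Lemma 11 gives
$$\mathbb E_g\|B(g,g')\|^2\le C\log n\,\big(\|U_{g'}\|_{[1]}^2+\|U_{g'}\|_{[2]}^2\big).$$
The two flattenings on the right are $k\times k^2$ Gaussian series in $g'$. Their variance parameters are $\max\{\|U\|_{[1]}^2,\|U\|_{[23]}^2\}$ and $\max\{\|U\|_{[2]}^2,\|U\|_{[13]}^2\}$. A second use of Lemma 11 gives
$$\mathbb E\|B(g,g')\|^2\le C\beta^2\log^2n\le C\nu^2\log^3n.\qquad∎$$

**Lemma 10 (Variance from Cumulants).** *Let $y\in\{0,1\}$ and $x\in\mathbb R$ be finitely supported random variables. Put $q=\mathbb Ey$ and $\varepsilon=\mathbb E[(x-y)^2+(x-y)^4]$. Then for every $q_0\in[0,1]$,*
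$$\operatorname{Var}x\le12(1-2q_0)\kappa_3(x)-8\kappa_4(x)+36(q-q_0)^2+C\varepsilon .$$

*Proof.* Let $w=q(1-q)\le1/4$. We have $\kappa_3(y)=w(1-2q)$, $\kappa_4(y)=w(1-6w)$ and $(1-2q)^2=1-4w$. Hence
$$3(1-2q)\kappa_3(y)-2\kappa_4(y)=w .$$
Replacing $q$ by $q_0$ in the coefficient gives
$$3(1-2q_0)\kappa_3(y)-2\kappa_4(y)\ge w-6|q-q_0|w\ge\tfrac34w-9(q-q_0)^2.$$

Write $x-\mathbb Ex=a+b$ with $a=y-q$. Then $|a|\le1$, $\mathbb Ea^2=w$, $\mathbb Eb^2\le\varepsilon$ and $\mathbb Eb^4\le16\varepsilon$. For $r=2,3,4$,
$$|(a+b)^r-a^r|\le C(|ab|+b^2+b^4).$$
So the central moments of $x$ and $y$ of these orders differ by at most $C(\sqrt{w\varepsilon}+\varepsilon)$. The squared variances differ by at most the same amount, because
$$(\operatorname{Var}x-w)^2\le8w\,\mathbb Eb^2+2\,\mathbb Eb^4\le C\varepsilon .$$
The same bound therefore holds for the differences of $\kappa_3$ and of $\kappa_4$. Using $C\sqrt{w\varepsilon}\le w/4+C^2\varepsilon$, we obtain
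$$3(1-2q_0)\kappa_3(x)-2\kappa_4(x)\ge\tfrac12w-9(q-q_0)^2-C\varepsilon .$$
The claim follows from $\operatorname{Var}x\le2w+2\varepsilon$. ∎

**Lemma 11 (restated from Theorem 4.1.1 in Tropp (2015), with the tail bound integrated).** *Let $Z=\sum_ig_iN_i$, where the $N_i$ are fixed $d_1\times d_2$ matrices and the $g_i$ are independent standard Gaussians. Let $v=\max\{\|\sum_iN_iN_i^\top\|,\|\sum_iN_i^\top N_i\|\}$ be the variance parameter. Then*
$$\mathbb E\|Z\|^2\le2v\,\big(1+\log(d_1+d_2)\big).$$

## E Proof of Theorem 6

*Proof.* The OR of $r$ independent Bernoulli$(p')$ bits is Bernoulli$(p)$. Hence $s^1,\dots,s^r$ are independent observations of $y$ at rate $p'\ge p/r$. The noise vectors $\xi^a=Ps^a/p'-y$ are independent and centered. Their covariance is
$$\Sigma=\frac{1-p'}{p'}\,P\,\mathrm{diag}(y)\,P\preceq P/p' .$$

Expand the multilinear polynomial around $(y_v,\dots,y_v)$:
$$\mathrm{Maj}(y_v+\xi_v^1,\dots,y_v+\xi_v^r)=\sum_{S\subseteq[r]}c_S(v)\prod_{a\in S}\xi_v^a .$$
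The coefficient $c_S(v)$ is an alternating sum of the values of majority on a subcube with free coordinates $S$. Thus $c_\emptyset(v)=y_v$ and $|c_S(v)|\le2^{|S|}$. Changing fewer than $j$ votes cannot overturn a unanimous vote, so $c_S(v)=0$ for $1\le|S|<j$.

Products indexed by different sets $S$ are uncorrelated, and $Py=y$. Therefore
$$\mathbb E\|\hat y_j-y\|^2=\sum_{|S|\ge j}c_S^\top\big(P\circ\Sigma^{\circ|S|}\big)c_S ,$$
where $\circ$ is the entrywise product. By the Schur product theorem, $P\circ\Sigma^{\circ i}\preceq(p')^{-i}P^{\circ(i+1)}$. A term with $|S|=i$ is thus at most $(4r/p)^i\sum_{u,v}|P_{uv}|^{i+1}$. There are $4^{j-1}$ terms. Since $4^{j-1}\le4^i$ for $i\ge j$, and $16r\le32j$, the main bound follows.

**Proof of the first case.** Definition 3 with $Q=P$ gives $\sum P_{uv}^4\le\nu^2k$, and Cauchy-Schwarz gives $\sum|P_{uv}|^3\le\nu k$. For $p\ge64\nu$, the bound is at most $(64/p)^2\nu k\le\epsilon n$.

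**Proof of the second case.** We have $\sum_{u,v}|P_{uv}|^{i+1}\le k(\ell^i+\mu^{i-1})$. Put $\lambda=(k/(\epsilon M))^{1/j}\ge1$. The $i$-th quantity in the maximum, divided by $n$, is at most
$$(2\lambda)^{-i}\Big[\frac kn\Big(\frac kM\Big)^i+\frac kM\Big].$$
The first term in brackets is at most $k^{-j}k^{(2j-1)/2}\le1$. The whole expression is therefore at most $\lambda^{-j}k/M=\epsilon$. ∎

## F Proof of Proposition 7

*Proof.* Let $E_i$ be the orthogonal projection onto the functions of $f(z_i)$, and let $E_0$ be the projection onto the constants. For a uniformly random polynomial, the values at distinct points are pairwise independent and uniform. Hence the projections $E_i-E_0$ are mutually orthogonal.

Since $D_v=aI$ and $D_e=(n/q)I$, we have $L=I-\frac1a\sum_{i=1}^aE_i$. Its eigenvalues are $0$, $1-1/a$ and $1$. Thus $P=E_0+\sum_{i=1}^a(E_i-E_0)$, so $k=1+a(q-1)$ and
$$nP_{fg}=1-a+q\,\big|\{i:f(z_i)=g(z_i)\}\big| .$$
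Distinct polynomials agree at no more than $d-1$ points. This gives $\ell=k/n$ and $\mu\le(d-1)q/n$. Since $k\le q^2$ and $n\ge q^4$, we have $\ell^{3/2}\le q/n$. Now (2) gives $\nu\le dq/n$.

For every $i$ and every $B\subseteq\mathbb F_q$, the signal $y(f)=\mathbf 1\{f(z_i)\in B\}$ belongs to $\mathcal Y_0$. We bound the average error over such signals.

**Proof of the first part.** Take $i=1$ and $B$ uniformly random. The classes $\{f:f(z_1)=b\}$ have size $n/q$, and their labels and observations are independent across classes. A class is negative, and hence unobserved, with probability $1/2$. It is positive and unobserved with probability at least $\frac12(1-pn/q)\ge\frac14$. These two events produce the same data. Every vertex is therefore misclassified with probability at least $1/4$.

**Proof of the second part.** Take both $i$ and $B$ uniformly random. Then $\mathbb Ey=\frac12\mathbf 1$ and
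$$\operatorname{Cov}(y)=\frac n{4qa}\sum_{i=1}^aE_i .$$
This matrix has the eigenvalue $\lambda=n/(4qa)$ with multiplicity $a(q-1)$.

The noise $s/p-y$ is uncorrelated with $y$ and has covariance $\varsigma^2I$, where $\varsigma^2=(1-p)/(2p)$. Since $p\le k/n\le1/2$ and $k\le qa$, we have $\varsigma^2\ge\lambda$. In each of these $a(q-1)$ eigendirections, the best affine predictor has mean squared error $\lambda\varsigma^2/(\lambda+\varsigma^2)\ge\lambda/2$. The total error is at least
$$a(q-1)\,\frac\lambda2=\frac{n(q-1)}{8q}\ge\frac n{16}.\qquad∎$$
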